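# Replicating complete-data model selection after multiple imputation: dimension-free bounds and minimax limits for AIC

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an analyst with incomplete data select each model as often as complete-data AIC would? We study this question in the Gaussian experiment that is the local large-sample limit of regular models under ignorable missingness and congenial imputation, with known information matrices. The error of a procedure is the largest total variation distance, over all signals, between its selection probabilities and those of complete-data AIC.

Let $\gamma$ be the largest fraction of missing information. For any $K$ nested models, of any dimensions, AIC with a projected trace correction has error at most $C\gamma\log K$. In the worst case over nested families, no procedure has error below $c\min(1,\gamma\log K)^2$. Replication is therefore possible uniformly over nested families exactly when $\gamma\log K\to0$, and the correction then achieves it. The upper bound extends, with $(\log K)^3$ in place of $\log K$, to orthogonal families closed under union and intersection.

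For two nested models whose dimensions differ by a growing amount, with $\gamma$ bounded away from one, we find the exact limiting minimax error and show that the correction attains it. Over arbitrary families of models of dimension at most $\log_2K$, the worst-case minimax error has order $\min(1,\gamma\log K)$, and no correction is needed. Outside these classes the correction can fail completely.

*Keywords:* multiple imputation, model selection, information criterion, minimax lower bound, log-concavity

## 1 Introduction

Multiple imputation lets an analyst apply complete-data methods to incomplete data. Combining rules exist for estimates (Rubin, 1987) and for likelihood-ratio tests (Chan, 2022; Chan & Meng, 2022; Meng & Rubin, 1992). Model selection has less theory. The available criteria are justified by their expectations (Cavanaugh & Shumway, 1998; Shimodaira & Maeda, 2018), whereas simulation studies judge selection methods by how often they choose each model, with the full data as the benchmark (Wood et al., 2008).

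Waldman (n.d.) turned that benchmark into the *complete-data replication principle*. Its second level asks that a criterion have the complete-data expectation. Its third asks that each decision be taken at the complete-data rate. That paper proposes a trace correction for the second level and examines the third through marginal null distributions and simulations. It observes that the marginal calibrations do not control comparisons between candidates, and that its measured weak-signal shortfall is not an impossibility proof. Two questions remain. How close does the correction come to complete-data selection rates at an unknown signal? How close could any procedure come?

We address both in the Gaussian limit experiment. The central result is that, for $K$ nested models and largest fraction of missing information $\gamma$, the corrected criterion matches the whole vector of complete-data selection probabilities within
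$$C\gamma\log K$$
in total variation. The constant does not depend on the signal, the dimensions, or the way missing information is spread across parameters. A lower bound for all procedures shows that the condition $\gamma\log K\to0$ cannot be weakened over this class. Thus a correction designed for the second level of the principle attains the best possible threshold at the third.

The closest general results concern imitating an entire data set. With $q$ Gaussian parameters, work on sample amplification shows that a lost fraction of order $q^{-1/2}$ can be concealed and a larger one cannot (Axelrod et al., 2020, 2022). For nested model selection we replace $\sqrt q$ by $\log K$. The distribution of the order chosen by AIC beyond the true model is classical (Shibata, 1976; Woodroofe, 1982), but our comparison must also cover every signal and correlated noise. Comparison results for Gaussian maxima and maximizers (Belloni et al., 2024; Chernozhukov et al., 2015) use anti-concentration, with constants depending on variances or correlations. Our criteria are quadratic, and they may be arbitrarily highly correlated.

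The contributions, all within the Gaussian experiment, are as follows.

1. **A guarantee for the trace correction.** Its error is at most $C\gamma\log K$ for nested families. It is at most $C\gamma(\log K)^3$ for orthogonal families closed under union and intersection.
2. **A limit on every procedure.** Over nested families, the worst-case minimax error tends to zero if and only if $\gamma\log K\to0$. It tends to one if $\gamma\log K\to\infty$.
3. **An exact answer for two large nested models.** With $\gamma$ bounded away from one, the correction is asymptotically minimax, including the constant. At 30% missing information in every direction its limiting error is $0.059$. Uncorrected AIC and observed-data AIC both have limiting error one.
4. **A sharp rate for variable selection.** Over arbitrary families with dimensions at most $\log_2K$, the worst-case minimax order is $\min(1,\gamma\log K)$, attained without correction. We also exhibit a family on which correcting is disastrous.

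The proofs borrow Gaussian interpolation from the comparison literature and the slice representation from Neal (2003). They also use the idea of splitting a smooth component off a random variable, as in Bally and Caramellino (2016), and the sparse mixtures of Ingster (1997) and Donoho and Jin (2004). Section 2 sets up the problem, Section 3 gives the proofs, and Section 4 states what remains open.

## 2 Background and notation

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $f$ and $\Phi$ for the standard normal density and distribution function.

**Two experiments and three rules.** The signal $h\in\mathbb R^q$ is unknown. The complete and observed data are
$$X=h+Z,\qquad Y=X+W,$$
where $Z\sim N(0,I)$ and $W\sim N(0,R)$ are independent and $R\succeq0$ is known. Put $r=\|R\|_{\rm op}$ and $\gamma=r/(1+r)$. The candidates are $K\ge2$ distinct subspaces $V_k$, with dimensions $d_k$ and orthogonal projections $P_k$. Complete-data AIC selects
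$$\delta(X)=\arg\max_k\{|P_kX|^2-2d_k\}.$$
The uncorrected rule is $\delta(Y)$. The corrected rule is
$$\delta_{\rm c}(Y)=\arg\max_k\{|P_kY|^2-2d_k-\operatorname{tr}(P_kR)\}.$$
Ties have probability zero.

**The connection to imputation.** Consider a regular model with ignorable missingness, congenial imputation, and nonsingular per-unit information matrices $I_{\rm com}$ and $I_{\rm obs}$. Take parameters $\theta_0+n^{-1/2}I_{\rm com}^{-1/2}h$. After centering at $\theta_0$ and multiplying by $\sqrt n\,I_{\rm com}^{1/2}$, the two maximum likelihood estimators converge to $X$ and $Y$, with
$$R=I_{\rm com}^{1/2}I_{\rm obs}^{-1}I_{\rm com}^{1/2}-I.$$
This matrix is similar to the relative-increase-in-variance matrix, so $\gamma$ is the largest fraction of missing information.

Let $V_k$ be the standardized tangent space of a smooth candidate through $\theta_0$. Under the usual quadratic expansions, its deviance from the saturated model converges to $|X-P_kX|^2$ with complete data. For the log-likelihood averaged over infinitely many imputations, it converges to $|Y-P_kY|^2$ (Waldman, n.d., Section 5). Hence $\delta_{\rm c}$ is the limit of that paper's "mean map." It also agrees with that paper's Equation 21 when the fractions of missing information are equal.

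In a normal linear model with known variance and a fixed set of missing responses, the Gaussian description is exact at every sample size.

**Replication error.** For a possibly randomized rule $\psi$, define
$$\operatorname{err}(\psi)=\sup_h\ \tfrac12\sum_k\big|P_h\{\psi(Y)=k\}-P_h\{\delta(X)=k\}\big|,\qquad \Delta=\inf_\psi\operatorname{err}(\psi).$$
Lower bounds on $\Delta$ apply asymptotically to every use of the observed data. Indeed, by tightness and Le Cam's third lemma, any sequence of selection rules has a subsequence converging in law under every $h$. Under differentiability in quadratic mean, these limits are the laws of a randomized rule based on $Y$ (van der Vaart, 1998, Theorem 7.10).

We obtain lower bounds by comparing payoffs. If $v(h,k)$ takes values in an interval of length $\ell$, then under any prior on $h$,
$$E\,v(h,\delta(X))-\sup_\psi E\,v(h,\psi(Y))\le\ell\Delta.\tag{1}$$

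**Orthogonal hierarchies.** Call a family an *orthogonal hierarchy* if its models are spanned by subsets of one orthonormal basis, and these subsets are closed under union and intersection. We identify the models with the subsets. The *width* $w$ is the least number of ordered lists, or chains, partitioning the coordinates so that every model meets every chain in an initial segment.

Every nested family is an orthogonal hierarchy with $w=1$, whatever the original design. Other examples are tree-structured wavelet models and balanced factorial models that respect marginality.

Always $w\le\log_2K$. To see this, put $i\preceq j$ when every model containing $j$ contains $i$, and order equivalent coordinates arbitrarily. By Dilworth's (1950) theorem, the least number of chains covering this order equals the size of its largest antichain. An antichain of size $m\ge2$ yields $2^m$ distinct models: the smallest model, and the unions of the smallest models containing its members.

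**Log-concavity.** Marginals of log-concave functions are log-concave (Prékopa, 1973). A smooth log-concave $F$ satisfies
$$\nabla^2F\preceq\nabla F\,\nabla F^\top/F\qquad\text{where }F>0.\tag{2}$$
All its derivatives vanish where $F=0$, because each such point lies in a closed half-space on which $F$ vanishes.

**Tilting.** Suppose $0\le\varphi\le1$ has mean $u>0$, and write $\tilde EA=E[\varphi A]/u$. The tilted law has relative entropy at most $\log(1/u)$. If the original law is a product, the relative entropies of the tilted marginals sum to at most the same amount. Jensen's inequality gives
$$\tilde EA\le\log(1/u)+\log Ee^A.\tag{3}$$
In particular, for an orthogonal projection $\Pi$,
$$\tilde E|\Pi Z|^2\le2\operatorname{rank}\Pi+4\log(1/u).\tag{4}$$

## 3 Derivations

This section has four parts. The first proves the guarantee for the corrected rule, and the second bounds what any rule can do. The third solves the two-model problem, and the fourth treats general families.

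### Setup and main theorem

**Theorem 3.1 (Dimension-free replication).** *For every orthogonal hierarchy of $K$ models with width $w$, in every dimension and for every $R\succeq0$,*
$$\operatorname{err}(\delta_{\rm c})\le Cw^2\gamma\log K.$$
*In particular, $\operatorname{err}(\delta_{\rm c})\le C\gamma\log K$ for every nested family.*

We introduce the noise and the correction together and bound the speed at which the selection probabilities move. First we smooth the rule. Fix $0<\varepsilon\le1/8$. Give each model $S$ an independent variable $\zeta_S$ with a smooth log-concave density supported on $[-\varepsilon,\varepsilon]$. For $z\in\mathbb R^q$, write $z(S)=\sum_{j\in S}z_j$ and set
$$\varphi_S(z)=P\{z(S)+\zeta_S>z(T)+\zeta_T\text{ for all models }T\ne S\}.$$
These functions sum to one, have bounded derivatives of every order, and are log-concave by Prékopa's theorem.

Let $X^2$ be the vector of squared coordinates. For a vector $a$ of penalties, put $u_S(h,a)=E\varphi_S(X^2-a)$ and
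$$\mathcal L_R=\tfrac12\sum_{i,j}R_{ij}\partial_{h_i}\partial_{h_j}+\sum_jR_{jj}\partial_{a_j}.$$
By the chain rule,
$$\mathcal L_Ru_S=2\sum_{i,j}R_{ij}\,E\big[X_iX_j\,\partial_i\partial_j\varphi_S(X^2-a)\big].\tag{5}$$
The correction has cancelled all first derivatives of $\varphi_S$. What remains is a Hessian, which log-concavity bounds from one side.

**Proposition 3.1 (Speed of the selection probabilities).** *If $0\preceq R\preceq I$ and $2\le a_j\le\Lambda$ for all $j$, then, uniformly in $h$ and $\varepsilon$,*
$$\sum_S|\mathcal L_Ru_S(h,a)|\le C\Lambda w^2\log K.$$

*Proof of Theorem 3.1 from the proposition.* We may assume $\gamma\le1/2$, so that $r\le2\gamma\le1$. Put $a_j(t)=2+tR_{jj}$ and $U_S(t)=Eu_S(h+\sqrt t\,W,a(t))$. Gaussian integration by parts gives
$$U_S'(t)=E\,\mathcal L_Ru_S(h+\sqrt t\,W,a(t)).$$
Since $\mathcal L_R$ is linear in $R$, we get $\sum_S|U_S(1)-U_S(0)|\le Crw^2\log K$. As $\varepsilon\to0$, the two endpoints converge to the selection probabilities of $\delta_{\rm c}(Y)$ and $\delta(X)$. ∎

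The obstacle to proving the proposition is that a squared normal variable does not have a log-concave density. Two lemmas supply a substitute. Let $p(t)=30t^2(1-t)^2$ be the Beta$(3,3)$ density, which is log-concave.

**Lemma 3.1 (A smooth component of a squared normal).** *If $G\sim N(\mu,1)$, then $G^2$ can be represented as $b+s\eta$, where $b\ge0$, $s>0$, and $\eta\sim p$ is independent of $(b,s)$. Moreover, $P(s<t)\le C\sqrt t$ for all $t>0$, uniformly in $\mu$.*

*Proof.* The density of $G^2$ is $f_++f_-$, where $f_\pm(x)=f(\sqrt x\mp\mu)/(2\sqrt x)$. Each summand has at most two critical points, since they solve a quadratic equation in $\sqrt x$.

Draw a point uniformly from the disjoint union of the regions under the two graphs. Condition on the sign, the height, and the component of the superlevel set containing the point. The abscissa is then uniform on that component.

Each component has endpoint zero or contains a critical point. A component shorter than $t$ therefore lies within distance $t$ of one of at most five fixed points. An interval of length $2t$ has $G^2$-probability at most $C\sqrt t$. Hence the component's length $\ell$ satisfies $P(\ell<t)\le C\sqrt t$.

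It remains to represent a uniform variable. Take five independent uniforms on $[0,1]$, with median $\eta\sim p$. According as the first is below, equal to, or above the median, it equals
$$U\eta,\qquad\eta,\qquad\text{or}\qquad1-U+U\eta.$$
Here $U$ is uniform, and both $U$ and the case are independent of $\eta$. Thus $s=\ell s'$, with $s'$ independent of $\ell$ and $E(s')^{-1/2}\le2$. The tail bound follows. ∎

**Lemma 3.2 (Slope is controlled by entropy).** *Let $g$ be smooth, monotone and log-concave on $[0,1]$, with $\int gp=1$. Put $D=\int(g\log g)\,p$. Then, with $C_0=3241$,*
$$\log\Big\{1+\Big(\int g'p\Big)^2\Big\}\le C_0D.$$

*Proof.* By symmetry, take $g$ nondecreasing. Jensen's inequality gives $\int\sqrt g\,p\ge e^{-D/2}$. Also $g((1+t)/2)\ge\sqrt{g(1)g(t)}$ and $p((1+t)/2)\ge p(t)/4$. Therefore
$$1\ge\int_{1/2}^1gp\ge\tfrac18\sqrt{g(1)}\,e^{-D/2},$$
so $g\le64e^D$. Now $\int g'p=-\int(g-1)p'$ and $\int(p')^2/p=40$. By Cauchy–Schwarz,
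$$\Big(\int g'p\Big)^2\le\int(\sqrt g-1)^2p\ \int(\sqrt g+1)^2\frac{(p')^2}{p}\le D\cdot81e^D\cdot40.$$
Finally, $1+3240De^D\le e^{3241D}$. ∎

*Proof of Proposition 3.1.* There are five steps.

**Step 1: reserve coordinates for smoothing.** Split the coordinates into classes $J_0,J_1,J_2$ by their positions modulo three along the $w$ chains. Let $R[J]$ be $R$ with the rows and columns outside $J$ set to zero. Then
$$R=\sum_{i=0}^2R[J_i^c]-\sum_{i=0}^2R[J_i].$$
Each of these six matrices lies between $0$ and $I$ and vanishes on a whole class. We may therefore assume that the rows and columns of $R$ in one class $J$ vanish.

Since $\sum_S\mathcal L_Ru_S=0$, an upper bound on each term suffices. Fix $S$ and drop the subscript. We may assume $u>0$. We shall prove
$$\mathcal L_Ru\le C\Lambda w^2uL,\qquad L=w+\log(1/u).\tag{6}$$
This gives the proposition, because the values of $uL$ sum over models to at most $w+\log K\le C\log K$. Below, $\tilde E$ denotes tilting by $\varphi(X^2-a)$.

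**Step 2: describe the competitors.** Regard $\varphi$ as a function of the gaps $g_T=z(S)-z(T)$, treated as free variables. Let $\mu_T\ge0$ be its derivative in $g_T$, and let $D_T=S\triangle T$. Then
$$|\partial_j\varphi|=\sum_{T:\,j\in D_T}\mu_T,\tag{7}$$
and $\partial_j\varphi$ is nonnegative for $j\in S$ and nonpositive otherwise.

If $\varphi>0$, every gap is at least $-2\varepsilon$. If $\mu_T>0$, then in addition $g_T\le2\varepsilon$. Both $S\cap T$ and $S\cup T$ are models, and $g_T=g_{S\cap T}+g_{S\cup T}$, with $g_S=0$. Hence
$$\mu_T>0\quad\Longrightarrow\quad|z(S\setminus T)|\le\tfrac12,\qquad|z(T\setminus S)|\le\tfrac12.$$
At $z=X^2-a$ this yields
$$\mu_T>0\quad\Longrightarrow\quad\sum_{j\in D_T}X_j^2\le2\Lambda|D_T|,\qquad\sum_{j\in T\setminus S}X_j^2\ge|T\setminus S|.\tag{8}$$

The model $S$ cuts each chain into two *rays*, which we list outward from the cut. On each chain, $D_T$ is an initial segment of one ray. Let $l_T$ be the greatest length of these segments, so that $|D_T|\le wl_T$. By (7), $|\partial_j\varphi|$ is nonincreasing along every ray.

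**Step 3: bound the conditional slopes.** Independently for $j\in J$, write $X_j^2=b_j+s_j\eta_j$ as in Lemma 3.1. Let $\mathcal G$ be generated by the $X_j$ with $j\notin J$ and the pairs $(b_j,s_j)$ with $j\in J$. The function
$$F(y)=E[\varphi(X^2-a+y)\mid\mathcal G]$$
is smooth and log-concave. Write $F=F(0)$. On $\{F>0\}$, define
$$\bar\mu_T=\frac{E[\mu_T\mid\mathcal G]}F,\qquad\xi_j=\frac{|\partial_jF(0)|}F=\sum_{T:\,j\in D_T}\bar\mu_T.$$
The slopes $\xi_j$ are nonincreasing along rays.

Given $\mathcal G$, tilt the product law of the $\eta_j$ by $\varphi/F$. The $j$th marginal has a monotone log-concave density $g$ relative to $p$, and $|\int g'p|=s_j\xi_j$. Summing Lemma 3.2 over the marginals gives
$$\sum_{j\in J}\log(1+s_j^2\xi_j^2)\le C_0\log(1/F).\tag{9}$$

Put $k=\lceil2C_0L\rceil$ and $m=3k$. Let $\mathcal N$ consist of the first $m$ coordinates of every ray, or the whole ray if it is shorter. Thus $|\mathcal N|\le2wm$. Put $\xi_*=\max_{j\notin\mathcal N}\xi_j$, with an empty maximum equal to zero. We claim that
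$$\tilde E\xi_*^4\le C,\qquad\tilde EQ\le CL,\qquad\text{where }Q=\sum_j\min(\xi_j,\xi_*)^2.\tag{10}$$

Consider a ray longer than $m$, and let $\xi$ be its slope at position $m+1$. Its first $m$ positions contain $k$ members of $J$, each with slope at least $\xi$. By (9),
$$F\xi^{2k/C_0}\le\prod s_j^{-2/C_0},$$
with the product taken over those members. By Lemma 3.1 the product has mean at most $C^k$. Hence $\tilde E\xi_*^{2k/C_0}\le2wC^k/u$. Since $w/u\le e^k$ and $2k/C_0\ge4$, the first claim follows by Jensen's inequality.

For the second claim, put $y_j=\min(\xi_j^2,1)$ and $\Xi=\sum_jy_j$. Let $v_j=\min(s_j^2,1)$ for $j\in J$, and $v_j=0$ otherwise. By (9),
$$\sum_jv_jy_j\le2C_0\log(1/F).$$
Lemma 3.1 gives an absolute $\beta>0$ with $Ee^{-v_j}\le e^{-6\beta}$ for $j\in J$. On each ray $\rho$, indexing by position, define
$$N_\rho=\max_{0\le i\le|\rho|}\Big(\beta i-\sum_{j\le i}v_j\Big).$$
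These variables are independent and nonnegative, and
$$Ee^{N_\rho}\le\sum_{i\ge0}e^{\beta i-6\beta\lfloor i/3\rfloor}\le C.$$
The $y_j$ lie in $[0,1]$ and are nonincreasing along rays. Summation by parts therefore gives
$$\beta\Xi\le\sum_\rho N_\rho+\sum_jv_jy_j\le\sum_\rho N_\rho+2C_0\log(1/F).$$
Thus $\tilde Ee^{\beta\Xi/(2C_0)}\le C^{2w}/u\le e^{CL}$, which implies $\tilde E\Xi^2\le CL^2$. Since $Q\le(1+\xi_*^2)\Xi$, Cauchy–Schwarz completes the proof of (10).

**Step 4: coordinates far from the cuts.** Write $R=R'+R''$ with $R'=R[\mathcal N^c]$. The coordinates on which $R'$ acts are $\mathcal G$-measurable. Conditioning in (5) and applying (2) gives
$$\mathcal L_{R'}u\le2u\,\tilde E\sum_{j\notin J\cup\mathcal N}X_j^2\xi_j^2.$$

Call $T$ *far* if $l_T>m$, and *near* otherwise. Only far models contribute to $\xi_j$ for $j\notin\mathcal N$. If $\bar\mu_T>0$, then (8) holds for some value of $\eta$, and so
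$$\sum_{j\in D_T\setminus J}X_j^2\le2\Lambda wl_T.$$
Expanding $\xi_j^2$ now gives
$$\sum_{j\notin J\cup\mathcal N}X_j^2\xi_j^2\le2\Lambda w\sum_{T,T'\text{ far}}\bar\mu_T\bar\mu_{T'}\min(l_T,l_{T'})=2\Lambda w\sum_{i\ge1}\Big(\sum_{T:\,l_T\ge\max(i,m+1)}\bar\mu_T\Big)^2.$$
Let $\xi_{\rho,i}$ be the slope at position $i$ of ray $\rho$, taken as zero beyond its end. The inner sum is at most $\sum_\rho\min(\xi_{\rho,i},\xi_*)$. By Cauchy–Schwarz over the $2w$ rays, the display is at most $4\Lambda w^2Q$. By (10), $\mathcal L_{R'}u\le C\Lambda w^2uL$.

**Step 5: coordinates near the cuts.** The matrix $R''$ satisfies $R''\preceq I$, has nonnegative trace, and has rank at most $2|\mathcal N|$. Differentiating the Gaussian density and using (4) gives
$$\operatorname{tr}(R''\nabla_h^2u)=u\,\tilde E[Z^\top R''Z-\operatorname{tr}R'']\le CwuL.$$
By (7), the remaining part of $\mathcal L_{R''}u$ satisfies
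$$\sum_{j\in\mathcal N}R_{jj}\partial_{a_j}u\le\sum_{j\in\mathcal N\setminus S}E|\partial_j\varphi|\le|\mathcal N|\sum_{T\text{ far}}E\mu_T+\sum_{T\text{ near}}|T\setminus S|\,E\mu_T.$$
The first term on the right is at most $2w|\mathcal N|\,u\,\tilde E\xi_*\le Cw^2uL$.

For the second, let $B$ be the union of $T\setminus S$ over near $T$, so that $B\subset\mathcal N$. By (7) and (8),
$$\sum_{T\text{ near}}|T\setminus S|\,\mu_T\le\sum_{j\in B}X_j^2|\partial_j\varphi|=-\frac12\sum_{j\in B}X_j\frac{\partial}{\partial X_j}\varphi(X^2-a).$$
Gaussian integration by parts shows that the right side has mean
$$\frac u2\,\tilde E\sum_{j\in B}(1-X_jZ_j).$$
Because $S\cup B$ is a model, $\sum_{j\in B}X_j^2\le\Lambda|B|+1$ wherever $\varphi>0$. Together with (4), this bounds the mean by $C\Lambda wuL$. Steps 4 and 5 establish (6). ∎

### A limit on every procedure

Let $\Delta_K(\gamma)$ be the supremum of $\Delta$ over nested families of $K$ models, in all dimensions, with largest fraction of missing information at most $\gamma$.

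**Theorem 3.2 (The replication threshold).** *For all $K\ge2$ and $0<\gamma<1$,*
$$c\min(1,\gamma\log K)^2\le\Delta_K(\gamma)\le C\min(1,\gamma\log K).$$
*Moreover, $\Delta_K(\gamma)\to1$ whenever $\gamma\log K\to\infty$.*

*Proof.* The upper bound is Theorem 3.1. For the lower bounds, take $R=rI$ and put
$$\sigma^2=1+r,\qquad\kappa=(\sigma^4+2\sigma^2)/3\ge1+\gamma.$$

**A limiting family.** Start from the zero model and add $n=K-1$ blocks of dimensions $\nu_b=N^b$. We let $N\to\infty$ with $K$ and $\gamma$ fixed. Given numbers $t_b$, draw the block signals independently and uniformly on the spheres $|h_b|^2=\nu_b+t_b\sqrt{6\nu_b}$. The observed block norms are sufficient for $t$, and
$$\frac{|X_b|^2-2\nu_b}{\sqrt{6\nu_b}}\to G_b\sim N(t_b,1),\qquad\frac{|Y_b|^2-(2+r)\nu_b}{\sqrt{6\nu_b}}\to G_b'\sim N(t_b,\kappa).$$
The convergence holds in total variation. Indeed, each statistic is the sum of a standardized central chi-square, whose density converges, and an independent weakly convergent term.

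Each block's scale dominates all earlier scales. In the limit, AIC therefore selects the last $b$ with $G_b>0$, or the zero model if there is none. It suffices to apply (1) in this limiting problem, with finitely supported priors on $t$.

**A sparse prior.** Independently, let each block be *good*, with $t_b=-\tau$, with probability $\pi$. Otherwise let it be *bad*, with $t_b=-2\tau$. Selecting a good block pays $1$, a bad block pays $-\lambda$, and the zero model pays nothing. Suppose that $\omega=\log\{\lambda(1-\pi)/\pi\}>0$, and put
$$A(z)=\int\{\pi f(y-z)-\lambda(1-\pi)f(y)\}_+\,dy.$$
The best posterior payoff is at most the sum of the positive parts of the blocks' posterior payoffs. So no rule based on $G'$ earns more than $nA(\tau/\sqrt\kappa)$.

The integrand is positive for $y>\omega/z+z/2$. Direct calculation gives $A(0+)=0$ and $A'(z)=\pi f(\omega/z-z/2)$. Rescaling the integral of $A'$ yields
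$$A(\tau/\sqrt\kappa)\le A(\tau)\exp\Big\{-\frac{\kappa-1}2\Big(\frac{\omega^2}{\tau^2}-\frac{\tau^2}4\Big)\Big\}.\tag{11}$$
Write $\alpha=\pi\Phi(-\tau)$ and $\beta=(1-\pi)\Phi(-2\tau)$. These are the probabilities that a block has $G_b>0$ and is good or bad, respectively.

**The quadratic lower bound.** Take $\lambda=1$ and $\pi/(1-\pi)=e^{-3\tau^2/2}$. Then $A(\tau)=\alpha-\beta$. For $\tau\ge2$, the inequalities $t/(1+t^2)\le\Phi(-t)/f(t)\le1/t$ give
$$\beta\le\tfrac58\alpha,\qquad\alpha\ge e^{-3\tau^2}.$$
Set $x=\min(1,\gamma\log K)$ and $\epsilon=e^{-12}x$. By continuity, some $\tau\ge2$ satisfies $n(\alpha+\beta)=\epsilon$, and then $\tau^2\ge(\log K)/3$.

Complete-data AIC earns
$$A(\tau)\sum_{b=1}^n(1-\alpha-\beta)^{n-b}\ge nA(\tau)(1-\epsilon).$$
By (11), any observed-data rule earns at most $nA(\tau)e^{-x/3}\le nA(\tau)(1-x/4)$. Since $nA(\tau)\ge3\epsilon/13$, the difference is at least $cx^2$. Now apply (1).

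**Complete failure.** Suppose $\gamma\log K\to\infty$, and fix $B>1$. Take $\lambda=1/B$ and $\pi/(1-\pi)=Be^{-3\tau^2/2}$, and choose $\tau$ so that $n\alpha=B$. Then $\tau^2\sim(\log K)/2$ and $n\beta\to1/2$. Complete-data AIC selects a good block with probability tending to
$$\frac B{B+1/2}\big(1-e^{-B-1/2}\big).$$
Here $\omega=3\tau^2/2-2\log B$, and
$$nA(\tau)\le n\pi\,\Phi(-\tau+2\tau^{-1}\log B)\to B^3.$$
By (11), $nA(\tau/\sqrt\kappa)\to0$. Every observed-data rule thus selects a good block with probability at most $1/B+o(1)$. Letting $B\to\infty$ finishes the proof. ∎

### Comparison of two models

For two nested models we can identify the constant, without assuming that little information is missing. Let $\nu$ be the difference of their dimensions. Let $r_1\ge\dots\ge r_\nu$ be the eigenvalues of the compression of $R$ to the tested directions. Define
$$\Gamma(\kappa)=\max_{t\ge0}\{\Phi(t)-\Phi(t/\sqrt\kappa)\}.$$

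**Theorem 3.3 (Exact minimax error).** *Suppose that $\nu\to\infty$, $r_1$ stays bounded, and*
$$\frac1{3\nu}\sum_{j=1}^\nu(1+r_j)^2+\frac23(1+r_1)\to\kappa.$$
*Then both $\Delta$ and $\operatorname{err}(\delta_{\rm c})$ converge to $\Gamma(\kappa)$. If the correction $\sum_jr_j$ is changed by a deterministic amount $e$ with $|e|/\sqrt\nu\to\infty$, the error tends to one.*

*Proof.* Work in an eigenbasis of the tested directions, with $\sigma_j^2=1+r_j$. All norms below are taken in those directions. The two rules use the signs of
$$|X|^2-2\nu\qquad\text{and}\qquad|Y|^2-2\nu-\sum_jr_j.$$
Both statistics have mean $|h|^2-\nu$. Their variances are $2\nu+4|h|^2$ and $2\sum\sigma_j^4+4\sum\sigma_j^2h_j^2$.

Take any sequence of signals, and pass to a subsequence on which $(|h|^2-\nu)/\sqrt{6\nu}\to t\in[-\infty,\infty]$. If $t$ is infinite, Chebyshev's inequality gives both rules the same limiting decision. If $t$ is finite, every cumulant of fixed order at least two is $O(\nu)$, so both statistics are asymptotically normal. Along a further subsequence, the selection probabilities tend to $\Phi(t)$ and $\Phi(t/\sqrt{\kappa'})$ for some $\kappa'\in[1,\kappa]$. Hence $\limsup\operatorname{err}(\delta_{\rm c})\le\Gamma(\kappa)$.

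For the lower bound, set the untested coordinates of the signal equal to $Mh$, where $M$ is the regression matrix of the untested noise in $Y$ on the tested noise. The tested coordinates of $Y$ are then sufficient. Fix $t>0$ and $0<\tau<1$, and put
$$v_j=\sigma_j^2+\tau,\qquad b^2=(1-\tau)\nu,\qquad B=2\sum_{j\ge2}v_j^2+4b^2\sigma_1^2,\qquad\epsilon=\frac{2t\sqrt{6\nu}}B.$$
For large $\nu$, define two priors by
$$h_1=b(1\pm\epsilon\sigma_1^2),\qquad h_j\sim N(0,\tau\pm\epsilon v_j^2)\quad\text{independently for }j\ge2.$$
Under them, $(|X|^2-2\nu)/\sqrt{6\nu}$ converges to $N(\pm t,1+\tau^2/3)$.

The two marginal laws of $Y$ are products of normal laws, and the Fisher information for $\epsilon$ at zero is $B/4$. Pass to a subsequence with $B/(6\nu)\to\kappa_\tau=\kappa+O(\tau)$. Expanding the Gaussian log-likelihood ratio shows that it is asymptotically normal, with variance $4t^2/\kappa_\tau$ and means $\pm2t^2/\kappa_\tau$. The total variation distance between the two laws therefore tends to $2\Phi(t/\sqrt{\kappa_\tau})-1$.

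No rule's selection probability can differ between the priors by more than this distance. Consequently,
$$\liminf\Delta\ge\Phi\big(t/\sqrt{1+\tau^2/3}\big)-\Phi\big(t/\sqrt{\kappa+O(\tau)}\big).$$
Let $\tau\to0$ and maximize over $t$.

Finally, for a correction changed by $e$, take $|h|^2=\nu+\frac12\operatorname{sign}(e)\min(|e|,\nu)$. The two statistics have means of opposite signs, both of larger order than $\sqrt\nu$, and variances $O(\nu)$. Their decisions are opposite with probability tending to one. ∎

With $R=rI$ and fixed $r>0$, the constant is $\kappa=(3-2\gamma)/\{3(1-\gamma)^2\}$. At $\gamma=0.1$, $0.3$ and $0.5$, the limiting minimax errors are $0.017$, $0.059$ and $0.116$.

In the same setting, three familiar rules have limiting error one. Uncorrected AIC has $e=-r\nu$. Observed-data AIC divides the deviance by $1+r$ and has $e=r\nu$. The criterion $\mathrm{AIC}_{x;y}$ of Shimodaira and Maeda (2018), which was designed for prediction risk, adds the trace to the observed-data criterion and has $e=(2r+r^2)\nu$.

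The two-moment and equating maps of Waldman (n.d.) also reduce to division by $1+r$ here. They reproduce the null distribution exactly, yet at some signals they almost always reverse the complete-data decision.

### Selection in general families

Variable selection with correlated predictors does not give an orthogonal hierarchy. However, its candidates are numerous relative to their dimensions, and this permits a shorter argument.

**Theorem 3.4 (Families of small models).** *For any $K$ subspaces of dimension at most $d$, and any $R$, the uncorrected rule has error at most*
$$r\big(2\log K+\sqrt{d\log K}\big).$$
*For the $K$ coordinate axes and $R=rI$, every rule has error at least $c\min(1,\gamma\log K)$. Thus the worst-case minimax error over families with $d\le\log_2K$ has order $\min(1,\gamma\log K)$.*

The last class contains the search over all subsets of at most $d$ linearly independent predictors, whatever their correlations.

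*Proof.* Let $A$ be the region on which a given model $V$ is selected. Put $u(h)=P(h+Z\in A)$ and $\ell=\log(1/u)$. Once the component of $x$ in $V$ is fixed, this model's score is constant and every competing score is convex. The sections of $A$ parallel to $V^\perp$ are therefore convex.

Let $\Pi$ project onto $R^{1/2}V$. Write $R=R_0+R_1$, where $R_1=R^{1/2}\Pi R^{1/2}$. Both parts lie between $0$ and $rI$. The first vanishes on $V$, and the second has rank at most $d$.

Condition on the component of $Z$ in $V$, and let $F$ be the conditional probability of $A$. It is log-concave under shifts along $V^\perp$. Applying (3) to linear functions shows that its gradient in those directions satisfies $|\nabla F|^2\le2F^2\log(1/F)$. By (2) and Jensen's inequality,
$$\operatorname{tr}(R_0\nabla^2u)\le2r\,E[F\log(1/F)]\le2ru\ell.$$

For $0<s<1/(2r)$, the chi-square moment generating function gives
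$$\log Ee^{s(Z^\top R_1Z-\operatorname{tr}R_1)}\le\frac{s^2r^2d}{1-2sr}.$$
Applying (3) and optimizing over $s$, as in Laurent and Massart (2000), yields
$$\operatorname{tr}(R_1\nabla^2u)\le2ru(\ell+\sqrt{d\ell}).$$
Thus $\frac12\operatorname{tr}(R\nabla^2u)\le ru(2\ell+\sqrt{d\ell})$. Over any collection of models, the right sides sum to at most $r(2\log K+\sqrt{d\log K})$. Integrating along $h+\sqrt t\,W$ proves the upper bound.

For the lower bound, put $\sigma^2=1+r$. Choose $m=\lceil K^{1/4}\rceil$ coordinates uniformly at random and give them signals $\pm\mu$ with independent fair signs. Give the others signal zero, and pay $1$ for selecting a nonzero coordinate.

The posterior weight of a support is proportional to the product of $\cosh(\mu Y_j/\sigma^2)$ over it. Exchanging two indices shows that selecting the largest $|Y_j|$ is optimal. By (1), $\Delta\ge H(\mu)-H(\mu/\sigma)$, where
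$$H(\mu)=P\Big\{\max_{j\le m}|\mu+Z_j|>\max_{j>m}|Z_j|\Big\}$$
is nondecreasing for $\mu\ge0$.

Let $b_n=\Phi^{-1}(1-1/n)\sim\sqrt{2\log n}$. The maximum of $n$ standard normal variables, or of their absolute values, is $b_n+O_p(1/b_n)$. Put $\mu_0=b_K-b_m\sim\frac12\sqrt{2\log K}$. There are then absolute constants $A_0$ and $K_0$ such that
$$H(\mu_0e^{A_0/\log K})-H(\mu_0e^{-A_0/\log K})\ge\tfrac12\qquad(K\ge K_0).$$
A geometric grid with ratio $\sigma$ crosses this interval in $\lceil2A_0/(\log K\log\sigma)\rceil$ steps. Since $\log\sigma\ge\gamma/2$, one step increases $H$ by at least $c\min(1,\gamma\log K)$.

For $K<K_0$, compare the signals $(B+t,B-t,0,\dots,0)$ and $(B-t,B+t,0,\dots,0)$, and let $B\to\infty$. The total variation argument of Theorem 3.3 gives $\Delta\ge\Gamma(\sigma^2)\ge c\gamma$. ∎

The last result shows that Theorem 3.1 needs a structural assumption.

**Proposition 3.2 (The correction can destroy replication).** *There are problems with $\gamma\log K\to0$ in which the uncorrected rule has error tending to zero and the corrected rule has error tending to one.*

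*Proof.* Let $\gamma\to0$, $m=\lceil1/\gamma\rceil$ and $q=K=m^2$. Model $k$ omits coordinate $k$ alone. Let $R$ be diagonal, with entries $r$ on the first $m$ coordinates and zero elsewhere. By Pinsker's inequality, the laws of $X$ and $Y$ are within $r\sqrt{m/8}\to0$ in total variation. This bounds the uncorrected error.

The corrected rule minimizes $Y_k^2-R_{kk}$. It selects some $k\le m$ whenever one of those coordinates has $Y_k^2<r$. At $h=0$, this event has probability $1-\{2\Phi(-\sqrt\gamma)\}^m\to1$. Complete-data AIC selects such a model with probability $1/m$. ∎

## 4 Discussion

The results assume ignorable missingness, congenial imputation, and a correct encompassing model. Five further limits should be kept with them.

**L1. The results concern the Gaussian experiment.** They are exact in the normal linear model with known variance. Elsewhere they describe local limits in which the sample size grows first. We give no non-Gaussian bound for dimensions growing with the sample size.

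**L2. The matrix $R$ is treated as known.** A consistent estimate gives the same local limits. With $M$ proper imputations, the upper bounds apply with $R$ replaced by $(1+1/M)R$. A trace estimated from a fixed number of imputations is not covered.

**L3. Theorem 3.1 identifies a scale.** Its constant is too large for numerical use. Theorem 3.3 and the upper bound in Theorem 3.4 have explicit constants.

**L4. The nested threshold is sharp in the worst case.** The lower bound uses rapidly growing dimensions, and a particular family may be easier. Below the threshold, a gap remains between $\gamma\log K$ and its square. We do not claim that the factor $w^2$ is necessary.

**L5. The target is the selection distribution of AIC.** Matching it is different from agreeing on the same sample or minimizing prediction risk. For a penalty of $\lambda\ge2$ per parameter, Proposition 3.1 gives Theorem 3.1 with an extra factor $\lambda$. We do not establish the sharp dependence for BIC.

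We conjecture that $\Delta\le C\gamma(\log K)^C$ for every family of $K$ subspaces. We have not proved this. Theorem 3.3 and Proposition 3.2 show that neither the uncorrected nor the corrected rule achieves such a bound on all families.

For nested candidates in the Gaussian experiment, the third level of the replication principle now has an answer. Complete-data selection rates can be matched uniformly over families and signals precisely when $\gamma\log K$ tends to zero, however large the models are. Whenever that condition holds, the projected trace correction matches them.

## 5 References

Axelrod, B., Garg, S., Han, Y., Sharan, V., & Valiant, G. (2022). *On the statistical complexity of sample amplification*. arXiv:2201.04315.

Axelrod, B., Garg, S., Sharan, V., & Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *Proceedings of the 37th International Conference on Machine Learning*.

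Bally, V., & Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli, 22*(4), 2442–2485.

Belloni, A., Fang, E. X., & Shen, S. (2024). *Anti-concentration inequalities for the difference of maxima of Gaussian random vectors*. arXiv:2408.13348.

Cavanaugh, J. E., & Shumway, R. H. (1998). An Akaike information criterion for model selection in the presence of incomplete data. *Journal of Statistical Planning and Inference, 67*(1), 45–65.

Chan, K. W. (2022). General and feasible tests with multiply-imputed datasets. *The Annals of Statistics, 50*(2).

Chan, K. W., & Meng, X.-L. (2022). Multiple improvements of multiple imputation likelihood ratio tests. *Statistica Sinica, 32*.

Chernozhukov, V., Chetverikov, D., & Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields, 162*, 47–70.

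Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. *Annals of Mathematics, 51*(1), 161–166.

Donoho, D., & Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics, 32*(3), 962–994.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics, 6*, 47–69.

Laurent, B., & Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics, 28*(5), 1302–1338.

Meng, X.-L., & Rubin, D. B. (1992). Performing likelihood ratio tests with multiply-imputed data sets. *Biometrika, 79*(1), 103–111.

Neal, R. M. (2003). Slice sampling. *The Annals of Statistics, 31*(3), 705–767.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum, 34*, 335–343.

Rubin, D. B. (1987). *Multiple imputation for nonresponse in surveys*. Wiley.

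Shibata, R. (1976). Selection of the order of an autoregressive model by Akaike's information criterion. *Biometrika, 63*(1), 117–126.

Shimodaira, H., & Maeda, H. (2018). An information criterion for model selection with missing data via complete-data divergence. *Annals of the Institute of Statistical Mathematics, 70*(2), 421–438.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge University Press.

Waldman, M. (n.d.). *Model selection after multiple imputation: A deviance correction for AIC, BIC, and likelihood-ratio tests* [Manuscript, with AI coauthors]. https://marcus-waldman.github.io/mi-spectral/

Wood, A. M., White, I. R., & Royston, P. (2008). How should variable selection be performed with multiply imputed data? *Statistics in Medicine, 27*(17), 3227–3246.

Woodroofe, M. (1982). On model selection and the arc sine laws. *The Annals of Statistics, 10*(4), 1182–1194.
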